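\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\on}{on}
\DeclareMathOperator{\off}{off}

\begin{document}
\title{The Optimal Exponent for Training Recurrent Networks\\ Whose Jacobians Decay in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truncated backpropagation through time (TBPTT) has small bias as soon as gradients decay geometrically \emph{in expectation}, even if single steps of the network expand. We determine what this relaxation of stability costs in training. Consider smooth recurrent networks whose one-step state Jacobians have norm at most $\lambda>1$, and whose $k$-step state Jacobians have expected norm $O(\beta^k)$, with $\beta<1$, at every parameter value. In the worst case over dimensions, data and smooth losses, the number of uniformly sampled time steps needed to reach gradient norm $\eps$ is $\eps^{-p+o(1)}$, where
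\[
p=\max\Big\{3,\ 2+\frac{2\log\lambda}{\log(1/\beta)}\Big\}.
\]
The lower bound holds for randomized algorithms that see untruncated gradients, hidden states and higher derivatives. The upper bound is attained by variance-reduced TBPTT with a logarithmic truncation length and exact hidden states. In particular, the usual $\eps^{-4}$ rate of SGD can be beaten when $\beta\lambda<1$ and is unattainable when $\beta\lambda>1$. If decay is assumed only for the backpropagated loss gradient, and not for the state Jacobians, then no polynomial rate is possible.
\end{abstract}

\section{Introduction}

Recurrent neural networks (RNNs) are commonly trained by stochastic gradient descent (SGD), with backpropagation cut off after $K$ lags. The resulting bias is easy to bound when every step of the network is a contraction \citep{miller}. But a contracting network forgets every input at a fixed rate, which is a severe restriction.

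\citet{aicher} observed that decay \emph{on average over time steps} suffices to control the bias, and they found such decay in trained LSTMs. They also proved that SGD with relative bias $\delta<1$ reaches gradient norm $\eps$ in $O((1-\delta)^{-2}L\sigma^2\eps^{-4})$ steps. Here $L$ is the Lipschitz constant of the gradient and $\sigma^2$ is the variance of its estimator. Both enter as separate assumptions. It is therefore left open what rate follows from decay in expectation and smoothness of the network alone.

We answer this question up to a factor $\eps^{o(1)}$, for algorithms that sample time steps uniformly and for guarantees that do not depend on dimension or sequence length. Suppose that one step expands by at most $\lambda$, and that state Jacobians decay in expectation at rate $\beta$ for every parameter value. The answer depends only on
\begin{equation}
\nu=\frac{\log\lambda}{\log(1/\beta)} .
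\end{equation}
We show that (i) every algorithm needs $\eps^{-2-2\nu+o(1)}$ samples, already on a linear RNN with resets and a smooth non-convex loss, for which TBPTT has no bias; (ii) the optimal exponent is $\max\{3,2+2\nu\}$, and a truncated method attains it; and (iii) the exponent is infinite if only the loss gradients are assumed to decay. For example, $\lambda=2$ and $\beta=0.9$ give an optimal exponent of about $15.2$. Rare expanding stretches of the input add little to the bias, yet they can dominate the cost of training.

Section~\ref{sec:background} fixes the model and reviews earlier bounds. Section~\ref{sec:theory} states our results and outlines the hard network. Section~\ref{sec:method} gives the matching algorithm, and Section~\ref{sec:discussion} discusses limitations.

\section{Background}\label{sec:background}

A \emph{network} consists of a cell $H$, a loss $\ell$, inputs $x_{1:T}$ and labels $y_{1:T}$. For parameters $\theta\in\R^d$ and initial state $h_0=0$, it defines
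\[
h_t=H(h_{t-1},x_t,\theta),\qquad \Ls_t(\theta)=\ell(h_t,y_t),\qquad \Ls=\frac1T\sum_{t=1}^T\Ls_t,\qquad g=\nabla\Ls .
\]
Norms are Euclidean norms or the operator norms that they induce. The goal is to find $\hat\theta$ with $\E\|g(\hat\theta)\|\le\eps$.

\subsection{Training RNNs}

Let $A_t$ and $B_t$ be the partial derivatives of $H$ in $h$ and in $\theta$ at $(h_{t-1},x_t,\theta)$. The lag-$k$ term of $\nabla\Ls_s$ and the TBPTT gradient are
\begin{equation}\label{eq:lag}
g_{s,k}(\theta)=\partial_h\ell(h_s,y_s)\,A_s\cdots A_{s-k+1}\,B_{s-k},\qquad
\hat g_K(\theta,s)=\sum_{k=0}^K g_{s,k}(\theta).
\end{equation}
We also write
\[
\psi_{s,k}=\|A_s\cdots A_{s-k+1}\|,\qquad \phi_{s,k}=\|\partial_h\ell(h_s,y_s)\,A_s\cdots A_{s-k+1}\|
\]
for the norms of the state Jacobian and of the backpropagated gradient. We set $g_{s,k}$, $\psi_{s,k}$ and $\phi_{s,k}$ to zero when $k\ge s$. Expectations over $s$ are uniform on $\{1,\dots,T\}$.

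An algorithm knows the inputs and the dimensions, and it learns about $H$, $\ell$ and the labels through queries. A \emph{query} $(s,\theta)$ returns the states $h_{1:s}$, all derivatives of $H(\cdot,x_t,\cdot)$ at $(h_{t-1},\theta)$ for $t\le s$, and the value and all derivatives of $\ell(\cdot,y_s)$ at $h_s$. We consider two kinds of algorithm, each with a finite \emph{width} $W$. Both may be randomized and may output any point.

\paragraph{Sampling algorithms:} In each round the algorithm receives an independent uniform index $s$, and then makes up to $W$ simultaneous queries at that index. This model includes fixed and adaptive TBPTT, randomized truncation \citep{tallec} and full backpropagation, combined with momentum, clipping or variance reduction. A minibatch counts as one round per index.

\paragraph{Full-batch algorithms:} In each round the algorithm names up to $W$ parameter vectors and receives the answers for all $s$. Such an algorithm can simulate any rule for choosing or reusing indices.

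\subsection{Known Upper and Lower Bounds}

\citet{miller} analyze truncation for contractions. \citet{schiller} allow single steps to expand, but require Jacobian products to decay uniformly in time. \citet{masse} prove local convergence of TBPTT with growing windows. The condition of \citet{aicher} is that, for some $\tau\ge0$,
\begin{equation}\label{eq:aff}
\E\,\phi_{s,k+1}\le\beta\,\E\,\phi_{s,k}\qquad\text{for all }k\ge\tau .
\end{equation}
Expansion is known to produce noisy gradients \citep{metz} and rough objectives. In particular, \citet{wang} relate the H\"older exponent of a discounted control objective to the ratio of the discount rate to the Lyapunov exponent, which is an analogue of $1/\nu$. We know of no earlier minimax bound for training under decay in expectation.

For generic objectives, lower bounds rest on chains whose coordinates must be discovered in order \citep{carmon}, and on noise that rarely reveals the next coordinate \citep{arjevani}. We use both ideas. They give the exponent $4$ under bounded variance and $3$ under additional mean-squared smoothness, and \citet{fradin} extend them to heavy tails. Closest to our construction, \citet{zhou26} use a recursive tree of channels to prove the lower bound $\eps^{-1-1/\alpha}$ for exact $\alpha$-H\"older gradients, even in fixed dimension. For $\nu\ge1$, our full-batch exponent equals theirs with $\alpha=1/\nu$. In those works the roughness and the noise are parameters of the problem. Here both must be generated by a smooth recurrence, at every $\theta$ and at all lags, within a single decay budget.

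\section{Theory}\label{sec:theory}

We first define the class of networks, then give the lower bound, and finally identify the optimal exponent. All proofs are in the Supplement.

\subsection{Decay in Expectation}

Fix $\beta\in(0,1)$, $\lambda>1$ and $M\ge1$.

\begin{assumption}\label{a:smooth}
The cell is $C^2$ in $(h,\theta)$ and the loss is $C^2$ in $h$. Everywhere, $\|\partial_hH\|\le\lambda$, and $\partial_\theta H$, $\partial_h\ell$ and the second derivatives of $H$ and $\ell$ have norm at most $M$. Moreover, $\Ls(0)-\inf\Ls\le M$.
\end{assumption}

\begin{assumption}\label{a:decay}
$\E\,\psi_{s,k}\le M\beta^k$ for all $k\ge0$ and all $\theta$.
\end{assumption}

Let $\mathcal C(\beta,\lambda,M)$ be the class of networks, of any dimensions and length, that satisfy both assumptions. The data need not be independent or stationary. The assumptions give $\E\,\phi_{s,k}\le M^2\beta^k$, which is the kind of bound that \eqref{eq:aff} provides. Theorem~\ref{thm:norate} explains why we impose the decay on $\psi$ rather than on $\phi$.

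\subsection{Lower Bound}

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $\beta\in(0,1)$, $\lambda>1$ and $\eta>0$ there are $c,\eps_0>0$ such that the following holds for all $\eps\le\eps_0$ and every width $W$. Take any
\begin{itemize}
\item sampling algorithm with at most $c\,\eps^{-2-2\nu+\eta}$ rounds, or
\item full-batch algorithm with at most $c\,\eps^{-1-\nu+\eta}$ rounds.
\end{itemize}
Then there is a network in $\mathcal C(\beta,\lambda,1)$ on which the output satisfies $\|g(\hat\theta)\|>2\eps$ with probability at least $1/2$.

This network has a linear cell, and the derivatives of $\ell$ of each positive order are bounded independently of $\eps$. It satisfies \eqref{eq:aff} with $\tau=0$ at every $\theta$, and $\hat g_K(\theta,s)=\nabla\Ls_s(\theta)$ for all $s,\theta$ with some $K=O(\log(1/\eps))$.
\end{theorem}

When $\beta\lambda>1$ we have $2+2\nu>4$. So in this range the constants $L$ and $\sigma^2$ of \citet{aicher} cannot both be bounded in terms of $(\beta,\lambda,M)$, and no other sampling algorithm recovers their exponent.

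\paragraph{Outline of the hard network:}
The cell is a linear version of the resetting example of \citet{aicher},
\[
h_t=\lambda x_th_{t-1}+\theta,\qquad x_t\in\{0,1\}.
\]
After a run of $k$ ones, the state is about $\lambda^k\theta$. A smooth loss can then see features of $\theta$ of size $\lambda^{-k}$. Assumption~\ref{a:decay} allows such runs to have frequency $(\beta/\lambda)^k$. They contribute features of height $(\beta/\lambda)^k$ and slope $\beta^k$ to $\Ls$. The finest features that matter have $\beta^k\approx\eps$, so their height and their frequency are both about $\eps^{1+\nu}$. We force the algorithm to cross about $\eps^{-1-\nu}$ of them in order, and to wait for a rare run at each one.

A single chain cannot do this, because rare runs with bounded losses supply only a tiny total descent. We instead arrange switches in a tree, with one level for each run length. Finishing a subtree exposes a switch on the next coarser level. Turning that switch on disables the subtree, more than repays the descent that is lost, and opens the next subtree. At most one node per level is active at any $\theta$, which keeps all derivatives of the loss bounded.

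\subsection{The Optimal Exponent}

\begin{theorem}[Upper Bound]\label{thm:upper}
For $\eps\le1/2$, Algorithm~\ref{alg} achieves $\E\|g(\hat\theta)\|\le\eps$ on every network in $\mathcal C(\beta,\lambda,M)$. It is a sampling algorithm of width $2$ that uses only $\hat g_K$ with $K=O(\log(1/\eps))$. Its number of rounds is
\[
O\big(\eps^{-\max\{3,\,2+2\nu\}}\log^5(1/\eps)\big),
\]
where the constants depend only on $\beta$, $\lambda$ and $M$.
\end{theorem}

The exponent $3$ is necessary even without recurrence. This is essentially known \citep{arjevani,peng}. Our class requires every sample loss to be both Lipschitz and smooth, so we include a proof by the dense weak hiding method of \citet{peng}.

\begin{proposition}\label{prop:three}
There are absolute constants $c,\eps_0>0$ with the following property. For $\eps\le\eps_0$, every sampling algorithm with at most $c\,\eps^{-3}$ rounds has $\E\|g(\hat\theta)\|>\eps$ on some network in $\mathcal C(\beta,\lambda,1)$ with cell $h_t=\theta$.
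\end{proposition}

Since $\eta$ is arbitrary in Theorem~\ref{thm:lower}, the three results combine as follows.

\begin{corollary}\label{cor}
Fix $W\ge2$. Let $N(\eps)$ be the least number of rounds in which a sampling algorithm of width $W$ achieves $\E\|g(\hat\theta)\|\le\eps$ on all of $\mathcal C(\beta,\lambda,M)$. Then
\[
\lim_{\eps\to0}\frac{\log N(\eps)}{\log(1/\eps)}=\max\{3,\,2+2\nu\}.
\]
\end{corollary}

There are thus two thresholds. Recurrence raises the exponent above $3$ exactly when $\beta\lambda^2>1$, and above $4$ exactly when $\beta\lambda>1$.

\paragraph{What if only the loss gradients decay?}
Condition \eqref{eq:aff} controls the bias, but it says nothing about the regularity of $g$. This remains true in the extreme case where all backpropagated gradients vanish after one step.

\begin{theorem}[No Polynomial Rate]\label{thm:norate}
Let $\lambda>1$. Consider the networks that satisfy Assumption~\ref{a:smooth} with $M=1$ and have $\phi_{s,k}=0$ for all $s$, all $\theta$ and all $k\ge1$. For every $p>0$ and all sufficiently small $\eps$, every full-batch algorithm with at most $\eps^{-p}$ rounds has $\E\|g(\hat\theta)\|>\eps$ on one of these networks.
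\end{theorem}

\section{Variance-Reduced TBPTT}\label{sec:method}

The algorithm rests on an increment bound for TBPTT gradients, which takes the place of separate smoothness and variance assumptions.

\subsection{Increments of TBPTT Gradients}

\begin{lemma}\label{lem:incr}
There is $C_*=C_*(\beta,\lambda,M)$ such that, with $V_K=C_*(K+1)^3\max\{1,\beta\lambda^2\}^K$, every network in $\mathcal C(\beta,\lambda,M)$ satisfies, for all $K$, $\theta$ and $\theta'$,
\begin{gather*}
\|\E\,\hat g_K(\theta,s)-g(\theta)\|\le\frac{M^3\beta^{K+1}}{1-\beta},\qquad \E\|\hat g_K(\theta,s)\|^2\le V_K,\\
\E\|\hat g_K(\theta,s)-\hat g_K(\theta',s)\|^2\le V_K\|\theta-\theta'\| .
\end{gather*}
\end{lemma}

The first inequality is the bias bound of \citet{aicher} in our notation. In the last one, the distance appears to the first power. We bound one factor of the squared increment by smoothness and the other by decay in expectation, and this produces the quantity $\beta\lambda^2$.

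\subsection{Algorithm and Runtime}

We combine the normalized steps of SPIDER \citep{fang} with gradient differences on a dyadic tree of iterations. Nested and tree-based estimators of this kind appear in \citet{zhou18} and \citet{arora}. Let $b_n$ be the largest power of two that divides $n$.

\begin{algorithm}[h]
\caption{Variance-Reduced TBPTT}\label{alg}
\begin{algorithmic}[1]
\State Let $K\ge0$ be minimal with $M^3\beta^{K+1}/(1-\beta)\le\eps/6$.
\State Let $I$ be the least power of two with $I\ge243\,MV_K\eps^{-3}\log_2(2I)$. Set $\gamma=3M/(\eps I)$ and $\theta_0=0$.
\State Let $\tilde g_0$ be the mean of $\hat g_K(\theta_0,s)$ over $I$ fresh indices $s$.
\For{$n=1,\dots,I-1$}
\State $\theta_n=\theta_{n-1}-\gamma\,\tilde g_{n-1}/\|\tilde g_{n-1}\|$, where $0/0=0$.
\State $\tilde g_n=\tilde g_{n-b_n}+{}$the mean of $\hat g_K(\theta_n,s)-\hat g_K(\theta_{n-b_n},s)$ over $b_n$ fresh indices $s$.
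\EndFor
\State Return a uniformly random element of $\theta_0,\dots,\theta_{I-1}$.
\end{algorithmic}
\end{algorithm}

The algorithm draws $I+\sum_{n=1}^{I-1}b_n=I+\frac12I\log_2I$ indices. Each costs at most two backward passes over $K$ lags. As in the analysis of \citet{aicher}, $\hat g_K$ is evaluated at the true hidden states, and we do not count the forward pass that produces them.

\section{Discussion}\label{sec:discussion}

When state Jacobians decay in expectation, a logarithmic truncation length loses nothing in the optimal sampling exponent. That exponent is set by the ratio of the worst-case expansion rate to the average decay rate. An estimate of $\beta$ is therefore enough to choose a truncation length, but not to predict the worst-case cost of training.

Our lower bounds use a dimension that grows with $1/\eps$ and a specially designed loss. They do not assert that a standard architecture is this hard on natural data. The sampling bound of Theorem~\ref{thm:lower} does not cover algorithms that choose which indices to revisit. The full-batch bound covers them, but we have not matched it from above. Removing the factor $\eps^{o(1)}$ also remains open.

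\begin{thebibliography}{99}\small
\bibitem[Aicher et al.(2019)]{aicher} C. Aicher, N. J. Foti and E. B. Fox. Adaptively truncating backpropagation through time to control gradient bias. \emph{UAI}, 2019. arXiv:1905.07473.
\bibitem[Arjevani et al.(2023)]{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.
\bibitem[Arora et al.(2023)]{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. \emph{ICML}, 2023.
\bibitem[Carmon et al.(2020)]{carmon} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem[Fang et al.(2018)]{fang} C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
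\bibitem[Fradin et al.(2025)]{fradin} A. Fradin, A. Sadiev, L. Condat and P. Richt\'arik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713.
\bibitem[LeCun(1988)]{lecun} Y. LeCun. A theoretical framework for back-propagation. \emph{Connectionist Models Summer School}, 1988.
\bibitem[Mass\'e and Ollivier(2020)]{masse} P.-Y. Mass\'e and Y. Ollivier. Convergence of online adaptive and recurrent optimization algorithms. arXiv:2005.05645.
\bibitem[Metz et al.(2021)]{metz} L. Metz, C. D. Freeman, S. S. Schoenholz and T. Kachman. Gradients are not all you need. arXiv:2111.05803.
\bibitem[Miller and Hardt(2019)]{miller} J. Miller and M. Hardt. Stable recurrent models. \emph{ICLR}, 2019.
\bibitem[Peng et al.(2026)]{peng} Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
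\bibitem[Schiller and M\"uller(2026)]{schiller} J. D. Schiller and M. A. M\"uller. Truncated backpropagation through time induces a two-sided gradient turnpike property. arXiv:2611.07415.
\bibitem[Tallec and Ollivier(2017)]{tallec} C. Tallec and Y. Ollivier. Unbiasing truncated backpropagation through time. arXiv:1705.08209.
\bibitem[Wang et al.(2023)]{wang} T. Wang, S. Herbert and S. Gao. Fractal landscapes in policy optimization. \emph{NeurIPS}, 2023.
\bibitem[Zhou et al.(2018)]{zhou18} D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. \emph{NeurIPS}, 2018.
\bibitem[Zhou et al.(2026)]{zhou26} H. Zhou, C. Liu and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
\end{thebibliography}

\clearpage
\appendix
\begin{center}\LARGE\textbf{Supplementary Material}\end{center}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

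We build the tree of switches, realize it as a network, and then bound the progress of an algorithm.

\subsection{A Tree of Switches}\label{app:tree}

Fix the following $C^\infty$ functions on $\R$, each with a compactly supported derivative:
\begin{itemize}
\item $\off:\R\to[0,1]$ equals $1$ for $|z|\le2$ and $0$ for $|z|\ge3$;
\item $\on:\R\to[0,1]$ equals $0$ for $|z|\le4$ and $1$ for $|z|\ge5$;
\item $S$ is nondecreasing, vanishes on $[-1,1]$, and has $S'(z)\ge1$ for $2\le|z|\le5$;
\item $\Gamma$ is nondecreasing and has $\Gamma'\ge1$ on $[-2,2]$.
\end{itemize}
Let the integer $C_0\ge1$ bound $|S|$, $|\Gamma|$, $|\off'|$ and $|\on'|$, and put $A=2C_0^2+2$. We say that a number $z$ is \emph{in transit} if $2\le|z|\le5$. We also use the cutoff $\chi(\theta)=\off(1+\|\theta\|^2)$. It equals $1$ for $\|\theta\|\le1$ and $0$ for $\|\theta\|\ge2$, and its derivatives are bounded independently of the dimension.

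For $z\in\R^b$ and $1\le i\le b+1$, define the \emph{selectors}
\[
Q_i(z)=\on(z_{i-1})\prod_{j=i}^b\off(z_j),\qquad\text{where }\on(z_0):=1 .
\]
They have two properties.
\begin{itemize}
\item[(Q1)] Their closed supports are pairwise disjoint. Indeed, for $i<i'$ we have $|z_{i'-1}|\le3$ on the support of $Q_i$ and $|z_{i'-1}|\ge4$ on the support of $Q_{i'}$.
\item[(Q2)] If no entry of $z$ is in transit, then near $z$ one $Q_i$ is identically $1$ and the others vanish. Here $i-1$ is the last index with $|z_{i-1}|>5$, or $0$ if there is none. We call $i$ the \emph{selected} index. If $i\le b$, then $|z_i|<2$.
\end{itemize}

Fix $b\ge2$ and $J\ge1$. Consider the tree of words $w$ over $\{1,\dots,b\}$ of length $|w|\le J$. Its leaves are the $b^J$ words of length $J$. Each of the $n$ nonempty words has a coordinate $v_w$. For $|w|<J$, let $z_w=(v_{w1},\dots,v_{wb})$ collect the coordinates of the children of $w$. Define $P_\emptyset=1$, $P_{wi}=P_w\,Q_i(z_w)$ for $i\le b$, and
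\[
E_w=\begin{cases}
A\sum_{i=1}^bS(v_{wi}), & w=\emptyset,\\
A\sum_{i=1}^bS(v_{wi})+Q_{b+1}(z_w)\,\Gamma(v_w), & 0<|w|<J,\\
\Gamma(v_w), & |w|=J .
\end{cases}
\]
With $G=4C_0^2b$ and $a=1/(2G)$, set
\[
f_r=\sum_{|w|=r}P_wE_w,\qquad f=\sum_{r=0}^Ja^rf_r .
\]
List the nonempty words as $w_1,\dots,w_n$ in post-order: each word follows its descendants, and sibling subtrees appear in increasing order. The last word $w_n$ is the one-letter word $b$. Let $\Pi_k$ set the coordinates $v_{w_j}$ with $j>k$ to zero, and let $O_k=\{v:|v_{w_j}|<1\text{ for all }j>k\}$.

\begin{lemma}\label{lem:tree}
\begin{itemize}
\item[(a)] The function $f_r$ depends only on the $v_w$ with $|w|\le r+1$. For $j\ge0$ we have $\|D^jf_r\|\le C_{j,b}(r+1)^j$, where $C_{j,b}$ does not depend on $r$ or $J$.
\item[(b)] If $|v_{w_n}|\le5$, then some word $w$ has $|v_w|\le5$ and $\partial f/\partial v_w\ge a^{|w|}$ at $v$.
\item[(c)] For $k<n$ and every $r$, we have $f_r=f_r\circ\Pi_{k+1}$ on $O_k$. If $w_{k+1}$ is a leaf and $r<J$, then $f_r=f_r\circ\Pi_k$ on $O_k$.
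\end{itemize}
\end{lemma}

\begin{proof}
(a) The first claim follows from the definitions. Two different words of length $r$ branch at some node, so by (Q1) their functions $P_w$ have disjoint closed supports. Near any point, $f_r$ therefore equals a single term $P_wE_w$. This is a product of $r$ selectors, with values in $[0,1]$, and the factor $E_w$, with $|E_w|\le2C_0Ab$. Every factor has derivatives bounded in terms of $b$ and their order. The product rule gives the bound.

(b) We walk down from the root. Suppose the current word $w$ is not a leaf, no entry of $z_w$ is in transit, and the selected index is $i\le b$. Then we move to $wi$. Let $w$ now be the word at which the walk stops, and let $r=|w|$. By (Q2), the selectors of all proper ancestors of $w$ are constant near $v$. Hence $P_w=1$ and $f_r=E_w$ near $v$. Also $|v_w|<2$ if $w\ne\emptyset$.

Suppose first that the walk stops because $v_e$ is in transit for a child $e$ of $w$. The functions $f_{r'}$ with $r'<r$ do not involve $v_e$, and $\partial f_r/\partial v_e\ge A-C_0^2$. For $r'>r$, the function $f_{r'}$ is locally one term $P_{w'}E_{w'}$. We have $|\partial P_{w'}/\partial v_e|\le C_0$. We also have $\partial E_{w'}/\partial v_e\ge0$, since $v_e$ enters $E_{w'}$ only through $\Gamma$ when $w'=e$. As $\sum_{j\ge1}a^j\le2a=1/(4C_0^2b)$, we obtain
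\[
\frac{\partial f}{\partial v_e}\ge a^r\big(A-C_0^2-2C_0^2Ab\cdot2a\big)=a^r\big(A/2-C_0^2\big)=a^r\ge a^{|e|}.
\]

Otherwise, $w$ is a leaf or its selected index is $b+1$. Then $w\neq\emptyset$, because selecting $b+1$ at the root requires $|v_{w_n}|>5$. Near $v$, the coordinate $v_w$ enters $f$ in three ways: through the selectors of its parent, which are constant; through the nondecreasing term $a^{r-1}AS(v_w)$; and through the term $a^r\Gamma(v_w)$. Since $|v_w|<2$, we get $\partial f/\partial v_w\ge a^r$.

(c) Let $v\in O_k$ and $w=w_j$ with $j>k$. The functions $\on$, $\off$ and $S$ are constant on $(-1,1)$. So the only term that can have a nonzero derivative in $v_w$ is the one containing $\Gamma(v_w)$, and this term belongs to $f_{|w|}$.

For $j\ge2$, that term has the factor $\on(v_{w_{j-1}})$. If $w$ is not a leaf, then $w_{j-1}=wb$ and the factor is in $Q_{b+1}(z_w)$. If $w$ is a leaf, write $w=w'i1\cdots1$ with $i\ge2$. Then $w_{j-1}=w'(i-1)$, and the factor is in $Q_i(z_{w'})$, which is a factor of $P_w$.

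Thus on $O_k$ all $f_r$ have zero derivative in $v_{w_j}$ for $j\ge k+2$, and only $f_{|w_{k+1}|}$ can have a nonzero derivative in $v_{w_{k+1}}$. The set $O_k$ is convex and is preserved by $\Pi_k$ and $\Pi_{k+1}$, so both claims follow.
\end{proof}

\subsection{The Network}

\paragraph{Constants.} For $\beta_0\in(0,\beta)$ and an integer $m\ge1$, let $\Lambda=\lambda^m$ and $b=\lceil(\lambda/\beta_0)^m\rceil$. Then $a\Lambda\le1/2$, and
\[
\omega:=\frac{\log b}{\log(1/(a\Lambda))}=\frac{\log b}{\log(8C_0^2b/\Lambda)}\ \longrightarrow\ 1+\frac{\log\lambda}{\log(1/\beta_0)}\qquad(m\to\infty).
\]
Fix $\beta_0$ and $m$ so that $\omega\ge1+\nu-\eta/2$. Fix an integer $T_0\ge4m$ so large that $\zeta=2m/T_0$ satisfies
\begin{equation}\label{eq:zeta}
(1+\zeta)\beta_0\le(1-\zeta)\beta .
\end{equation}
In the rest of this proof, constants may depend on these choices, but not on $J$ or $d$.

\paragraph{The objective.} Let $(u_w)$ be $n$ orthonormal vectors in $\R^d$, and put $v_w(\theta)=\Lambda^{|w|}\langle u_w,\theta\rangle$. For $R\ge1$ and $B>0$, define
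\[
F_r(\theta)=-\chi(\theta/R)\,f_r(v(\theta))+\mathbf 1_{\{r=0\}}\,B\sqrt{R^2+\|\theta\|^2},\qquad F=\sum_{r=0}^Ja^rF_r .
\]
By Lemma~\ref{lem:tree}(a), the $j$th derivative of the first term of $F_r$ has norm at most $C_j(r+1)^j\Lambda^{jr}$, uniformly in $R\ge1$. Since $a\Lambda\le1/2$, the gradient of $\chi(\theta/R)f(v(\theta))$ has norm at most a constant $C'$. Choose $B=2C'+2$ and $R=10B(a\Lambda)^{-J}$. After enlarging the $C_j$, we have
\begin{equation}\label{eq:Fr}
\|D^jF_r\|\le C_j(r+1)^j\Lambda^{jr}\quad(j\ge1),\qquad F(0)-\inf F\le2\sup|f|\le C .
\end{equation}
We claim that
\begin{equation}\label{eq:large}
\|\nabla F(\theta)\|\ge\tfrac12(a\Lambda)^J\qquad\text{whenever }\|\theta\|\ge R\ \text{ or }\ |v_{w_n}(\theta)|\le5 .
\end{equation}
If $\|\theta\|\ge R$, then $\|\nabla F\|\ge B/\sqrt2-C'\ge1$. Otherwise the cutoff equals $1$ near $\theta$. The word $w$ from Lemma~\ref{lem:tree}(b) has $|\langle u_w,\theta\rangle|\le5$, and so $-\langle u_w,\nabla F\rangle\ge(a\Lambda)^{|w|}-5B/R\ge\frac12(a\Lambda)^J$.

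\paragraph{Data, cell and loss.} A \emph{block of type $r$} is an input $0$ followed by $mr$ inputs $1$. Its last step has label $r$, and its other steps have a blank label. Concatenate $G^{J-r}$ blocks of type $r$ for each $r=0,\dots,J$. The total length is at most $G^J\sum_r2^{-r}(mr+1)\le4mG^J$. Pad with zero inputs and blank labels to length $T=T_0G^J$. Exactly one index, which we call $s^*$, has label $J$.

The state is a pair $(h,h')\in\R^d\times\R$, with
\[
h_t=\lambda x_th_{t-1}+\theta,\qquad h'_t=\beta_0h'_{t-1}.
\]
The scalar $h'$ stays at zero and serves only to ensure \eqref{eq:aff}. At a step with label $r$ we have $h=\kappa_r\theta$, where $\kappa_r=1+\lambda+\dots+\lambda^{mr}\ge\Lambda^r$. The loss is $h'/2$ at a blank label, and
\[
\ell\big((h,h'),r\big)=\mu\,2^{-r}F_r(h/\kappa_r)+h'/2
\]
at label $r$. Since $a=1/(2G)$,
\[
\Ls=\frac1T\sum_{r=0}^JG^{J-r}\mu\,2^{-r}F_r=\frac{\mu}{T_0}F .
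\]
By \eqref{eq:Fr}, the $j$th derivative of the first term of $\ell$ has norm at most $\mu C_j\sup_r2^{-r}(r+1)^j$. Choose the constant $\mu>0$ so that this is at most $1/2$ for $j=1,2$, and so that $\Ls(0)-\inf\Ls\le1$. Then Assumption~\ref{a:smooth} holds with $M=1$. No run of ones is longer than $mJ$, so TBPTT is exact with $K=mJ$.

\paragraph{Decay.} For $k\ge1$, let $\mathcal I_k$ be the event that $s>k$ and $x_s=\dots=x_{s-k+1}=1$. Such an $s$ is one of the $mr$ ones in a block of type $r\ge k/m$. Using $r\le2^r$ and $2/G\le\min\{1/2,(\beta_0/\lambda)^m\}$, we get
\[
\Pr(\mathcal I_k)\le\frac m{T_0}\sum_{r\ge k/m}(2/G)^r\le\zeta\,(\beta_0/\lambda)^k .
\]
For $k\ge1$ and every $\theta$, both $\psi_{s,k}$ and $2\phi_{s,k}$ are at most $\beta_0^k+\lambda^k\mathbf 1_{\mathcal I_k}$. This has expectation at most $(1+\zeta)\beta_0^k\le\beta^k$. Since $\psi_{s,0}=1$, Assumption~\ref{a:decay} holds with $M=1$.

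For \eqref{eq:aff}, note that $2\phi_{s,k}\ge\beta_0^k$ whenever $s>k\ge0$. If $k\le mJ$, then $\Pr(s>k)\ge1-\zeta$, and \eqref{eq:zeta} gives
\[
2\,\E\,\phi_{s,k+1}\le(1+\zeta)\beta_0^{k+1}\le\beta(1-\zeta)\beta_0^k\le2\beta\,\E\,\phi_{s,k}.
\]
If $k>mJ$, then $\mathcal I_{k+1}$ is empty and $\phi_{s,k+1}\le\beta_0\phi_{s,k}$ for every $s$.

\subsection{Progress of an Algorithm}

Take an algorithm with $N$ rounds and width $W$. Draw $(u_w)$ uniformly among orthonormal families, in a dimension
\[
d\ge n+16(NW+1)\,nR^2\Lambda^{2J}.
\]
Condition on the algorithm's random seed and on the sampled indices. Say that a round \emph{sees $s^*$} if its index is $s^*$ or if it is a full-batch round. Define $k_0=0$. Let $k_i=k_{i-1}+1$ if $k_{i-1}<n$ and either $w_{k_{i-1}+1}$ is not a leaf or round $i$ sees $s^*$. Otherwise let $k_i=k_{i-1}$. These numbers are deterministic under our conditioning. If fewer than $b^J$ rounds see $s^*$, then $k_N<n$.

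Consider a \emph{surrogate run}, in which round $i$ is answered with $v$ replaced by $\Pi_{k_i}v$ in the definition of the loss. For $0\le i\le N$, let $\theta$ be a vector named in round $i+1$ of this run, or the output if $i=N$. Then $\theta$ is a function of $u_{w_1},\dots,u_{w_{k_i}}$. Given these vectors, each $u_{w_j}$ with $j>k_i$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Chebyshev's inequality gives
\[
\Pr\big(\|\theta\|\le2R\text{ and }|v_{w_j}(\theta)|\ge1\big)\le\frac{4R^2\Lambda^{2J}}{d-n}.
\]
By a union bound, with probability at least $3/4$ all of these at most $NW+1$ vectors satisfy
\begin{equation}\label{eq:good}
\|\theta\|>2R\qquad\text{or}\qquad v(\theta)\in O_{k_i}.
\end{equation}

On this event, the true and surrogate losses agree near every queried state. In the first case of \eqref{eq:good}, the cutoff vanishes near $\theta$. In the second case Lemma~\ref{lem:tree}(c) applies, because a round that does not see $s^*$ does not involve $f_J$. The cell does not depend on $(u_w)$. By induction on the rounds, the true run equals the surrogate run. If in addition $k_N<n$, then \eqref{eq:good} and \eqref{eq:large} show that the output satisfies
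\begin{equation}\label{eq:epsJ}
\|g(\hat\theta)\|\ge\eps_J:=\frac{\mu}{2T_0}(a\Lambda)^J .
\end{equation}

A full-batch algorithm with $N<b^J$ always has $k_N<n$. For a sampling algorithm with $N\le b^{2J}/4$, the expected number of rounds that see $s^*$ is $N/T\le b^J/4$. By Markov's inequality, $k_N<n$ with probability at least $3/4$. In both cases \eqref{eq:epsJ} holds with probability at least $1/2$. By averaging, this remains true for some fixed family $(u_w)$.

Finally, for small $\eps$, let $J\ge1$ be maximal with $\eps_J>2\eps$. Then $J=O(\log(1/\eps))$ and $(a\Lambda)^J\le C\eps$. Therefore
\[
b^J=(a\Lambda)^{-J\omega}\ge c\,\eps^{-\omega}\ge c\,\eps^{-1-\nu+\eta/2},
\]
which gives both bounds of Theorem~\ref{thm:lower}. \qed

\section{Proofs of Lemma~\ref{lem:incr} and Theorem~\ref{thm:upper}}

In this section, constants depend only on $\beta$, $\lambda$ and $M$.

\begin{proof}[Proof of Lemma~\ref{lem:incr}]
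The assumptions give
\begin{equation}\label{eq:two}
\|g_{s,k}\|\le M^2\lambda^k,\qquad\E\|g_{s,k}\|\le M^3\beta^k .
\end{equation}
Since $g=\sum_k\E\,g_{s,k}$, summing over $k>K$ bounds the bias. By the Cauchy--Schwarz inequality, $\E\|\hat g_K\|^2\le(K+1)\sum_{k\le K}M^5(\beta\lambda)^k$. This is at most $V_K$ if $C_*\ge M^5$.

For the increments, let $Z_k=g_{s,k}(\theta)-g_{s,k}(\theta')$. When $k<s$, the term $g_{s,k}$ in \eqref{eq:lag} is a product of $k+2$ factors. For each $i=0,\dots,k+1$, one of these is a function of $(h_{s-i},\theta)$. Its total derivative in $\theta$ has norm at most $M(1+\|dh_{s-i}/d\theta\|)$. The norms of the other factors multiply to at most $M^2\lambda^k$. We bound the short lags in $dh_t/d\theta$ by their worst case and keep the long ones:
\[
\Big\|\frac{dh_t}{d\theta}\Big\|\le M\sum_{j\ge0}\psi_{t,j}\le\frac{M\lambda^{k+1}}{\lambda-1}+M\sum_{j>k}\psi_{t,j}.
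\]
Integrating along the segment from $\theta'$ to $\theta$ gives
\[
\|Z_k\|\le C\lambda^k\|\theta-\theta'\|\big((k+1)\lambda^k+Y_k\big),\qquad
Y_k=\int_0^1\sum_{i=0}^{k+1}\sum_{j>k}\psi_{s-i,j}\big(\theta'+u(\theta-\theta')\big)\,du .
\]
Shifting $s$ backwards only removes terms from the average, so $\E\,\psi_{s-i,j}\le\E\,\psi_{s,j}$ at each parameter value. Assumption~\ref{a:decay} then gives $\E\,Y_k\le C(k+1)\beta^k$. Multiply the bound on $\|Z_k\|$ by $\|Z_k\|$, and use both parts of \eqref{eq:two}:
\[
\E\|Z_k\|^2\le C\lambda^k\|\theta-\theta'\|\Big((k+1)\lambda^k\,\E\|Z_k\|+2M^2\lambda^k\,\E\,Y_k\Big)\le C'(k+1)(\beta\lambda^2)^k\|\theta-\theta'\| .
\]
The claim follows from $\E\|\sum_{k\le K}Z_k\|^2\le(K+1)\sum_{k\le K}\E\|Z_k\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $V=V_K$, $\bar g(\theta)=\E_s\,\hat g_K(\theta,s)$ and $e_n=\tilde g_n-\bar g(\theta_n)$. For $n\ge1$, the difference $e_n-e_{n-b_n}$ has mean zero given all earlier batches. Since $\|\theta_n-\theta_{n-b_n}\|\le b_n\gamma$, Lemma~\ref{lem:incr} bounds its second moment by $Vb_n\gamma/b_n=V\gamma$. Also $e_0$ has mean zero and $\E\|e_0\|^2\le V/I\le V\gamma$.

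The map $n\mapsto n-b_n$ removes one nonzero binary digit. So $e_n$ is a sum of at most $\log_2(2I)$ martingale differences with deterministic indices, and
\[
\E\|e_n\|^2\le V\gamma\log_2(2I)\le\eps^2/81
\]
by the choice of $I$ and $\gamma$. In particular, $\E\|e_n\|\le\eps/9$ and $\sqrt{V\gamma}\le\eps/9$.

Define $\theta_I$ by one more update. If $\|\theta-\theta_n\|\le\gamma$, then Lemma~\ref{lem:incr} and Jensen's inequality give $\|g(\theta)-\tilde g_n\|\le\eps/6+\sqrt{V\gamma}+\|e_n\|$. Integrating along the step, we obtain
\[
\Ls(\theta_{n+1})-\Ls(\theta_n)\le-\gamma\|\tilde g_n\|+\gamma\big(\eps/6+\eps/9+\|e_n\|\big).
\]
We also have $\|g(\theta_n)\|\le\|\tilde g_n\|+\eps/6+\|e_n\|$. Summing over $n<I$ gives
\[
\frac1I\sum_{n<I}\E\|g(\theta_n)\|\le\frac M{\gamma I}+\frac\eps3+\frac{3\eps}9=\eps .
\]

It remains to count rounds. Minimality of $K$ gives $\beta^K\ge c\,\eps$ and $K=O(\log(1/\eps))$. Since $\beta\lambda^2=\beta^{1-2\nu}$, we have $V=O(\max\{1,\eps^{1-2\nu}\}\log^3(1/\eps))$. The number of rounds is $O(I\log I)=O(V\eps^{-3}\log^2(1/\eps))$, which is the stated bound.
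\end{proof}

\section{Proof of Proposition~\ref{prop:three}}

Following \citet{peng}, we hide each direction in weakly biased signs. Constants in this section are absolute, and we reuse the functions of Section~\ref{app:tree}. Let $\pi(x)=\chi(x/20)\,x$. This map is the identity for $\|x\|\le20$, satisfies $\|\pi\|\le40$, and has bounded derivatives. Let $\rho\ge0$ be a radial function with a fixed smooth profile, equal to $0$ for $\|x\|\le10$ and to $\|x\|-15$ for $\|x\|\ge20$.

\paragraph{The network.} Let $b\ge2$ and $\theta=(\theta_1,\dots,\theta_b)\in(\R^k)^b$. Draw $u_1,\dots,u_b$ independently and uniformly from $\{\pm k^{-1/2}\}^k$, and put $z_i=\langle u_i,\pi(\theta_i)\rangle$. Each label is a tuple $\xi=(\xi_1,\dots,\xi_b)$ of vectors in $\{\pm k^{-1/2}\}^k$. Given $u$, all entries of all labels are independent, with $\E[\xi_i\mid u]=u_i/b$. The cell is $h_t=\theta$, so Assumption~\ref{a:decay} holds. The loss is
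\[
\ell(\theta,\xi)=\frac\mu b\sum_{i=1}^b\big(B\rho(\theta_i)-A'S(z_i)\big)-\mu\sum_{i=1}^bQ_i(z)\langle\xi_i,\pi(\theta_i)\rangle ,
\]
where $A'=40C_0+1$, the constant $B$ is large, and the constant $\mu$ is small.

The first two derivatives of $Q_i$ are bounded independently of $b$. To see this, write $Q_i=\prod_jo_j(z_j)$. Since $1-o_j\ge0$ has a bounded second derivative, $(o_j')^2\le C(1-o_j)$. The sums
\[
\sum_j(1-o_j)\prod_{l\ne j}o_l\qquad\text{and}\qquad\sum_{j<j'}(1-o_j)(1-o_{j'})\prod_{l\ne j,j'}o_l
\]
are the probabilities of exactly one and exactly two failures in independent trials, so they are at most $1$. This bounds the gradient and the Frobenius norm of the off-diagonal part of the Hessian. The diagonal entries of the Hessian are also bounded. By (Q1), the last sum in $\ell$ has only one term locally. Hence Assumption~\ref{a:smooth} holds with $M=1$ for small $\mu$.

\paragraph{Large gradients.} Replacing $\xi_i$ by its mean gives $\bar\Ls=\frac\mu b\big(B\sum_i\rho(\theta_i)-\Psi(z)\big)$, where
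\[
\Psi(z)=A'\sum_{i=1}^bS(z_i)+\sum_{i=1}^bQ_i(z)z_i .
\]
All partial derivatives of $\Psi$ are bounded by a constant on $[-40,40]^b$. So for large $B$, we have $\|\nabla\bar\Ls\|\ge\mu/b$ whenever some $\|\theta_i\|\ge20$.

Suppose instead that all $\|\theta_i\|<20$ and that $|z_b|\le5$. Then some $i$ has $|z_i|\le5$ and $\partial_i\Psi\ge1$: take an entry in transit if there is one, and the selected index otherwise. Block $i$ of $\nabla\bar\Ls$ is $-\frac\mu b(\partial_i\Psi)u_i$ plus a multiple of $\theta_i$. That multiple vanishes unless $\|\theta_i\|>10$. In that case $|\langle u_i,\theta_i\rangle|\le\|\theta_i\|/2$, so the part of $u_i$ orthogonal to $\theta_i$ has norm at least $\sqrt3/2$. Thus $\|\nabla\bar\Ls\|\ge\sqrt3\mu/(2b)$ whenever $|z_b|\le5$.

The loss is affine in $\xi$, with coefficients that have bounded gradients. By the law of large numbers, $\sup_\theta\|g-\nabla\bar\Ls\|\to0$ in probability as $T\to\infty$.

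\paragraph{Progress.} Consider $b$ phases of $N_0=\lfloor c\,b^2\rfloor$ rounds each. As $T\to\infty$, the sampled indices are distinct with probability tending to one. Condition on distinct indices and on the seed. In a surrogate run, answer phase $i$ with $z_j$ replaced by $0$ for all $j\ge i$. Then $Q_j=0$ for $j>i$. So every vector named in phase $i$, and the output if $i=b$, is determined by the following information $\mathcal F_i$: the vectors $u_j$ and all label blocks $\xi_j$ with $j<i$, and the $N_0$ blocks $\xi_i$ sampled during phase $i$.

Given $\mathcal F_i$, the entries of $u_i$ are independent, with means $m_l/\sqrt k$ for $l=1,\dots,k$. The $m_l\in[-1,1]$ are i.i.d., and $\E|m_l|$ is the total variation distance between $N_0$ independent signs of mean $1/b$ and $N_0$ independent signs of mean $-1/b$. Pinsker's inequality gives $\E\,m_l^2\le\E|m_l|\le C\sqrt{N_0}/b\le10^{-4}$ for small $c$. Hence $\|\E[u_i\mid\mathcal F_i]\|\le1/80$ with probability tending to one as $k\to\infty$.

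On this event, at each vector determined by $\mathcal F_i$, the variable $z_i$ has conditional mean in $[-\frac12,\frac12]$ and conditional variance at most $1600/k$. For $j>i$, the variable $z_j$ has conditional mean zero and the same variance bound. By Chebyshev's inequality and a union bound, with probability tending to one we have $|z_j|<1$ for all $j\ge i$ at all vectors of phase $i$, for every $i$. Since $\on$, $\off$ and $S$ are constant on $(-1,1)$, the true run then equals the surrogate run, and the output has $|z_b|<1$.

Taking first $k$ and then $T$ large, we get $\|g(\hat\theta)\|\ge\mu/(2b)$ with probability at least $1/2$. By averaging, this holds for some fixed $u$ and labels. The choice $b=\lfloor\mu/(5\eps)\rfloor$ gives $\E\|g(\hat\theta)\|>\eps$ after $bN_0=\Theta(\eps^{-3})$ rounds. \qed

\section{Proof of Theorem~\ref{thm:norate}}

Let $F:\R^d\to\R$ be smooth, with $\|\nabla F\|\le1$ and $F(0)-\inf F\le1$. Suppose that its second and third derivatives are bounded, by constants of any size. We realize an absolute multiple of $F$ as the objective of an admissible network. The idea comes from the Lagrangian view of backpropagation \citep{lecun}: we let the forward pass compute its own multiplier.

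Let $T=2k$ and $\kappa=1+\lambda+\dots+\lambda^{k-1}$. The input indicates whether $t\le k$. The state $(w,z,q)\in\R^{3d}$ is updated by
\[
(w,z,q)\mapsto\begin{cases}(0,\ \lambda z+\theta,\ 0),&t\le k,\\ (\theta,\ z,\ \nabla F(z/\kappa)),&t>k.\end{cases}
\]
The loss is zero for $t\le k$. For $t>k$, with $\pi(x)=\chi(x/20)\,x$, it is
\[
\ell(w,z,q)=\mu\Big(F(z/\kappa)+\big\langle\pi(q),\,\pi(w-z/\kappa)\big\rangle\Big).
\]
Take $k$ so large that $\|D^2F\|/\kappa\le\min\{1,\lambda-1\}$ and $\|D^3F\|/\kappa^2\le1$ everywhere. Then Assumption~\ref{a:smooth} holds with $M=1$ for a small absolute constant $\mu>0$.

For $s>k$ the state is $(\theta,\kappa\theta,\nabla F(\theta))$, so $\Ls=\mu F/2$. At this state,
\[
\partial_z\ell=\frac\mu\kappa\big(\nabla F(\theta)-q\big)=0,\qquad\partial_q\ell=\mu\,(w-z/\kappa)=0 .
\]
The remaining component $w_s$ does not depend on the previous state. Hence $\phi_{s,k'}=0$ for all $s$, all $\theta$ and all $k'\ge1$.

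Given $p$, choose $\beta$ so close to $1$ that $\nu\ge p+1$. Apply the construction of Section~\ref{app:lower} with $\eta=1$ and accuracy $\eps'=2\eps/(\mu(1-\beta))$, and let $\Ls'$ be its objective. By \eqref{eq:two}, $\|\nabla\Ls'\|\le1/(1-\beta)$. So $F=(1-\beta)\Ls'$ meets the conditions above, and $k$ can be chosen independently of the hidden vectors $(u_w)$.

The answers to all queries at $\theta$ in the new network are determined by the value and derivatives of $F$ at $\theta$. One full-batch round on the old network supplies these. An algorithm with accuracy $\eps$ on the new networks thus yields one with accuracy $\eps'$ on the old networks, using the same number of rounds. By Theorem~\ref{thm:lower}, it needs more than $c\,(\eps')^{-\nu}$ rounds, which exceeds $\eps^{-p}$ for small $\eps$. \qed

\end{document}
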